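# Large TSP Facets with Small Backbones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr's class $C(k)$ consists of the TSP inequalities obtained by *triangular lifting* from valid inequalities on $k$ nodes. For fixed $k$ it can be separated in polynomial time. We ask whether it contains only finitely many facets up to *0 node-lifting*.

The answer is no for $k\ge18$. For infinitely many $n$, the class $C(18)$ contains a facet of the $n$ node TSP polytope that is not a triangular lifting of any facet on at most $n/9$ nodes. Our construction also gives a facet that is a simultaneous, but not a sequential, lifting of another facet. This answers a question of Carr. In the other direction, sequential lifting by extreme points produces only finitely many facets from any one rational inequality, up to 0 node-lifting. For fixed $k$, the facets in $C(k)$ have polynomially bounded integer coefficients in tight triangular form.

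Key words: traveling salesman problem, facets, lifting, backbone, local cuts.

## 1 Introduction

The *TSP polytope* on a set $V$ of $n$ nodes is the convex hull of the incidence vectors of the Hamilton cycles on $V$. Its affine hull is given by the degree constraints $x(\delta(v))=2$. Two inequalities are *equivalent* if they differ by a positive factor and a combination of these constraints. Cutting plane methods need classes of inequalities that contain many facets and can be separated efficiently.

One source of such classes is the lifting of small inequalities; see [9]. The simplest procedure, *0 node-lifting*, adds copies of existing nodes. The *local cuts* of Applegate, Bixby, Chvátal and Cook arise in this way from facets of the graphical TSP on few nodes; see [1]. In *triangular lifting*, the coefficients may be extended to the new nodes in any way that respects the triangle inequality.

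Carr gave two exact separation algorithms for triangular liftings; see [4] and [5]. The first handles all liftings of one fixed inequality. The second lets the small inequality vary as well, and handles the class $C(k)$ of all liftings from $k$ nodes.

How many different facets do these algorithms reach? If $C(k)$ contained only finitely many up to 0 node-lifting, then local cuts of some bounded order would already supply them all. Familiar infinite families, such as combs with more and more teeth, do not decide the matter, because they do not stay in any one class $C(k)$. Karzanov showed that a rational metric can have infinitely many extreme extensions; see [8]. Such extensions, however, need not define TSP facets. To our knowledge the question has not been considered.

In Section 3 we construct facets in $C(18)$ with arbitrarily many distinct nodes. In Section 4 we show that they cannot be lifted from facets on at most $n/9$ nodes. Thus Carr's second algorithm with $k=18$ cuts off points that survive his first algorithm applied to all those facets. We also exhibit a facet that comes from another facet by simultaneous lifting but not by sequential lifting. Whether these two procedures ever differ was left open in [4].

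Section 5 gives limits on this behavior. The nodes of a facet in $C(k)$ lie on a number of lines that depends only on $k$. We deduce a finiteness theorem for sequential lifting and a polynomial bound on coefficients.

Our inequalities are built from the path and star inequalities of [6] and [7]. We lower certain coefficients because the corresponding edges would close a subtour, an idea that underlies the ladder inequalities of [2] and [3]. The new feature is that these corrections force a long chain of nodes to be equally spaced, although none of these nodes is needed for validity.

## 2 Backbones and Graphical Tours

We write $c(u,v)$ for the coefficient of the edge $uv$, and put $c(u,u)=0$. We call $c$ a *metric* if it is nonnegative and satisfies the triangle inequality. Nodes at distance 0 are *copies* of each other. A path is a *geodesic* if its length equals the distance between its ends.

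Let $c$ be a metric on $V$ and let $\tau>0$. A set $B\subseteq V$ of at least three nodes is a *backbone* of $cx\ge\tau$ if every Hamilton cycle on $B$ has length at least $\tau$. The inequality is then a *(simultaneous) triangular lifting* of its restriction to $B$. Up to scaling, $C(k)$ is the class of inequalities having a backbone of $k$ nodes.

The lifting is *sequential* if the nodes of $V\setminus B$ can be added one at a time so that the distances from each new node to the set $W$ of earlier nodes form an extreme point of

$$\{\lambda\in\mathbf R^W:\ \lambda\ge0,\ \ \lambda_v+\lambda_w\ge c(v,w)\text{ for all }v\ne w\}.\tag{1}$$

The *equality graph* of $\lambda$ has an edge $vw$ whenever $\lambda_v+\lambda_w=c(v,w)$. A point of (1) is extreme exactly when every component of this graph contains an odd cycle or a node with $\lambda_v=0$.

A *tour* is a closed walk visiting every node, identified with its vector of edge multiplicities. By shortcutting, an inequality with a backbone holds for all tours. A tour is *tight* if it satisfies the inequality with equality.

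The convex hull of the tours is full-dimensional [6]. If $c$ is a metric, $\tau>0$, and $cx\ge\tau$ defines a facet of this polyhedron, we call the inequality a *graphical facet*. Every edge then lies in a tight tour, and hence, by shortcutting, in a tight Hamilton cycle.

A metric inequality is in *tight triangular* (TT) form if every node is the middle node of a three node geodesic. Naddef and Rinaldi [9] proved that every TSP inequality has a TT form, unique up to scaling. They also proved that the TT form of a facet of the TSP polytope, other than $x_e\ge0$, is a graphical facet.

If $cx\ge\tau$ is in TT form, any equivalent metric inequality has, after scaling, coefficients and right hand side

$$c(u,v)+\pi_u+\pi_v,\qquad \tau+2\pi(V),\qquad\text{with }\pi\ge0.\tag{2}$$

A Hamilton cycle on $B$ gains only $2\pi(B)$ in length. So every backbone of (2) is a backbone of the TT form.

A graphical facet need not define a facet of the TSP polytope; see [10]. We avoid this difficulty by copying nodes, a device studied in [10] and [11]. To *triple* an inequality is to replace each node by three copies. The result is in TT form.

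**Theorem 1** *Let $c$ be a metric and let $cx\ge\tau>0$ be valid. Suppose every equation satisfied by all tight tours of maximum degree at most 6 is a multiple of $cx=\tau$. Then $cx\ge\tau$ is a graphical facet, and the tripled inequality defines a facet of the TSP polytope.*

**Proof:** The first claim is immediate. For the second, let $c'$ be constant on the tight Hamilton cycles of the tripled inequality. By adding degree constraints, make $c'$ vanish inside every triple.

Let $p,q,r$ be the copies of $u$, and let $w$ be a copy of $v\ne u$. Expand a tight Hamilton cycle containing $uv$ so that $w,p,q,r$ are consecutive. Exchanging $p$ and $q$ gives $c'(w,p)=c'(w,q)$. Thus $c'$ comes from a vector on the original node set.

A tight tour of maximum degree at most 6 visits each node at most three times. Distributing the copies among these visits gives a tight Hamilton cycle of the same $c'$-length. So $c'$ is a multiple of $c$. Finally, $c$ is not a combination of degree constraints, since it is nonzero and vanishes inside every triple. □

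## 3 Inequalities with an 18 Node Backbone

Fix an integer $N\ge4$. The node set $V_N$ consists of six *teeth* $T_1,\dots,T_6$. Each node $u$ has a *height* $h(u)$, and $(i,s)$ denotes the node of $T_i$ at height $s$.

| Tooth | Heights of nodes in $B$ | Heights of other nodes |
|---|---|---|
| $T_1$ | $-N,\ 0,\ N$ | $1,\dots,N-1$ |
| $T_2$ | $0,\ N,\ 2N$ | $1,\dots,N-1$ |
| $T_3$ | $0,\ N$ | |
| $T_4$ | $-N,\ 0,\ N,\ 2N$ | |
| $T_5$ | $-N,\ 0,\ 1$ | |
| $T_6$ | $1,\ N,\ 2N$ | $2,\dots,N-1$ |

Thus $|B|=18$ and $|V_N|=3N+14$. The lowest node $a_i$ and the highest node $b_i$ are the *ends* of $T_i$. An edge between different teeth is a *link*, and a link $a_ib_j$ is a *diagonal*.

Let $d(u,v)$ be $|h(u)-h(v)|$, plus $2N$ if $uv$ is a link. For ends $p,q$ of different teeth, put $\gamma(p,q)=d(p,q)$, except that $\gamma$ is smaller by 2 on $a_1b_2$ and on $a_5b_6$. Define $c=d$ inside each tooth. For $u\in T_i$ and $v\in T_j$ with $i\ne j$, define

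$$c(u,v)=\max\{\gamma(p,q)-d(p,u)-d(v,q):\ p\in\{a_i,b_i\},\ q\in\{a_j,b_j\}\}.\tag{3}$$

Our inequality is

$$cx\ge26N.\tag{4}$$

Call the pairs of teeth $(1,2)$ and $(5,6)$ *special*, and all other pairs *ordinary*. On ordinary pairs, $c=d$ and a diagonal attains the maximum in (3). For a special pair $(i,j)$, with $u=(i,s)$ and $v=(j,t)$, we have

$$c(u,v)=2N+\max\{t-s-2,\ \ s-t,\ \ 2h(a_j)-s-t,\ \ s+t-2h(b_i)\}.\tag{5}$$

The four terms come from $a_ib_j$, $b_ia_j$, $a_ia_j$ and $b_ib_j$, respectively. Hence $c(u,v)=d(u,v)-2$ if $s<t$, $u\ne b_i$ and $v\ne a_j$. We call these links *discounted*. On every other edge of $V_N$, $c=d$. In particular $c=\gamma$ on links between ends, and $p,u,v,q$ is a geodesic whenever $p,q$ attain the maximum in (3).

**Theorem 2** *The vector $c$ is a metric, and $B$ is a backbone of (4).*

**Proof:** We have $d-2\le c\le d$, and (3) is 1-Lipschitz in each height. For nodes in three different teeth, the triangle inequalities of $d$ have slack at least $2N$, so they hold for $c$. If $u,u'$ share a tooth and $v$ is in another, then

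$$|c(u,v)-c(u',v)|\le c(u,u')\le c(u,v)+c(u',v).$$

So $c$ is a metric. This argument also allows additional nodes at real heights between the ends of a tooth.

Let $Y$ be a Hamilton cycle on $B$. A *gap* of a tooth is an interval between two consecutive heights of its nodes in $B$. It is *open* if no edge of $Y$ inside that tooth crosses it. Suppose $Y$ meets $T_i$ in $p_i$ paths. At most $p_i-1$ gaps of $T_i$ are open, so their total length $o_i$ is at most $N(p_i-1)$.

The four *levels* are the intervals $(-N,0)$, $(0,1)$, $(1,N)$ and $(N,2N)$. For a level $\ell$, let $w_\ell$ be its length, $t_\ell$ the number of teeth spanning it, $z_\ell$ the number of open gaps containing it, and $y_\ell$ the number of edges of $Y$ crossing it. The numbers $t_\ell$ are $3,5,5,3$. Therefore

$$d(Y)-26N=\sum_i2\,[N(p_i-1)-o_i]+\sum_\ell w_\ell\,[y_\ell-t_\ell-1+2z_\ell].\tag{6}$$

Since $y_\ell$ is even and at least $t_\ell-z_\ell$, every term is a nonnegative even integer.

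Let $Y$ have $r$ discounted links, so that $c(Y)=d(Y)-2r$. Each joins $a_i$ or $(i,0)$ to $(j,N)$ or $b_j$, for a special pair $(i,j)$. Each therefore crosses both middle levels. If $r\ge2$, the term of the level $(1,N)$ is at least $(N-1)\max\{2,r-1\}\ge2r$. So $c(Y)<26N$ is possible only if $r=1$ and every term of (6) vanishes. Assume this.

Each level then has exactly one *defect*. This is either one open gap, or one crossing edge in addition to a single edge inside each spanning tooth. Let $uv$ be the discounted link, with $u\in T_i$ and $v\in T_j$. It is the defect of both middle levels.

If $u=a_i$, it is also the defect of the lowest level. If $u=(i,0)$, then $Y$ contains exactly one of $ub_i$ and $a_ib_i$. In the first case, the lower gap of $T_i$ is open. In the second, no gap of $T_i$ is open, so $p_i=1$ and $Y$ contains $ua_i$. In every case we have found the defect of the lowest level, and $Y$ runs from $u$ to $b_i$ inside $T_i$. Symmetrically, $uv$ or $T_j$ accounts for the defect of the highest level, and $Y$ runs from $v$ to $a_j$ inside $T_j$.

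No defects remain. Hence every other tooth is traversed from end to end, and every other link joins nodes of equal height. This forces the links $a_2a_3$, $b_5a_6$ and $b_1b_3$. For either special pair, $uv$ now closes a cycle that misses $T_4$, a contradiction. □

We next list some tight tours on $V_N$. A *plain tour* traverses each tooth once, in order of height. We write it as a cyclic word, in which $i$ means that $T_i$ is traversed upward and a bar denotes reversal. The three paths

$$1\,\bar3\,2,\qquad 4,\qquad 5\,6$$

run from height $-N$ to height $2N$. We call them *columns*. Let $X,Y,Z$ be the columns in any order, and consider the following words.

(a) $X\,Y\,\bar Z$.

(b) $P\,\bar Y\,Q\,\bar Z$, $\ P\,\bar Q\,Y\,\bar Z$, $\ P\,\bar Y\,Z\,\bar Q$ and $\bar P\,Y\,\bar Q\,\bar Z$, where $X=PQ$ is split as $1\,|\,\bar32$, as $1\bar3\,|\,2$, or as $5\,|\,6$.

(c) $1\,2\,\bar3\,5\,6\,\bar4$, $\ 3\,2\,\bar1\,5\,6\,\bar4$, $\ 1\,3\,\bar2\,5\,6\,\bar4$, $\ 5\,3\,6\,\bar1\,2\,\bar4$ and $5\,2\,\bar3\,1\,6\,\bar4$.

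(d) $2\,1\,\bar3\,6\,\bar4\,5$ and $6\,5\,2\,\bar4\,1\,\bar3$.

In (a)–(c), exactly one link crosses each level and no link is discounted. The teeth have total length $11N$, so these tours have length $11N+12N+3N=26N$. In (d), two further links cross the level $(0,1)$, and one link is discounted. So all these tours are tight.

Every diagonal occurs in one of them. The words (a) and (d) contain the eight diagonals from height $-N$ to height $2N$. The words (b) contain the fourteen with exactly one end at one of those heights. The words (c) contain the remaining eight. The second and third words in (b) also contain the links

$$b_1b_2,\quad b_5b_6,\quad a_1a_2,\quad a_5a_6.\tag{7}$$

We call the diagonals and the links (7) *usable*. By (3) and (5), every link $uv$ lies on a geodesic $p,u,v,q$ for which $pq$ is usable.

**Theorem 3** *Inequality (4) is a graphical facet. Its tripled form defines a facet of the TSP polytope on $9N+42$ nodes, and belongs to $C(18)$.*

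**Proof:** Let $c'$ be constant on the tight tours of maximum degree at most 6. By Theorems 1 and 2, it suffices to show that $c'$ is a multiple of $c$. A usable link in a tight plain tour can be replaced by any geodesic between its ends. Hence

$$\text{all $c$-geodesics between the ends of a usable link have the same $c'$-length.}\tag{8}$$

*Heights.* Apply (8) to the diagonal $a_ib_4$, or to $a_4b_2$ if $i=4$. A geodesic for it may visit any set of nodes of $T_i$ in increasing order. Thus $c'$ is additive along $T_i$. That is, there is a function $h'$, determined up to a constant on each tooth, with $c'(u,v)=h'(v)-h'(u)$ whenever $u$ is below $v$ in the same tooth.

For an ordinary pair, (8) gives a constant $G_{ij}$ with

$$c'(u,v)=G_{ij}+h'(v)-h'(u)\qquad(u\in T_i,\ v\in T_j,\ h(u)\le h(v)).$$

If $h(u)=h(v)$, we may exchange $i$ and $j$. So $h'(v)-h'(u)=(G_{ji}-G_{ij})/2$ at every height common to the two teeth.

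Choose the constants so that $h'=0$ at all nodes of height 0, and $h'(6,N)=h'(b_3)$. Comparing with $T_3$ shows that all nodes of height $N$ have the same value. Every ordinary pair shares height 0 or height $N$, so $G_{ij}=G_{ji}$. Comparing $T_1$ and $T_2$ with $T_6$, and $T_5$ with $T_1$, now shows that $h'$ depends only on height. We write $h'(s)$ for its value at height $s$.

*The special pairs.* Put $G_{12}=c'((1,0),a_2)$ and $G_{56}=c'(b_5,a_6)$. For any link $uv$ between $T_i$ and $T_j$ with $h(u)\le h(v)$, define

$$d'(u,v)=G_{ij}+h'(v)-h'(u),$$

where $G$ is taken to be symmetric. Apply (8) to the geodesics

$$a_1,(1,0),a_2;\quad b_1,(1,0),a_2;\quad b_1,(2,N),a_2;\quad b_1,(2,N),b_2;\quad a_5,b_5,a_6;\quad b_5,a_6,b_6.$$

They show that $c'=d'$ on every usable link except possibly $a_1b_2$ and $a_5b_6$.

Write $c'(a_1,b_2)=d'(a_1,b_2)-2\theta$. For $0\le s<N$, take $u=(1,s)$ and $v=(2,s+1)$. The first two terms of (5) both attain the maximum. With $\Delta=h'(s+1)-h'(s)$, the two geodesics give

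$$G_{12}-2\theta+\Delta=c'(u,v)=G_{12}-\Delta.$$

Therefore

$$h'(s)=\theta s\qquad(0\le s\le N).\tag{9}$$

*The constants $G_{ij}$.* The tours (a)–(c) all cross each level equally often. So the sum of $G_{ij}$ over the six links is the same for all of them. We show that $G_{ij}=g_i+g_j$ for suitable numbers $g_i$. Write $\Gamma_{ij}=G_{ij}-g_i-g_j$, and choose $g_4,g_5,g_6$ to make $\Gamma$ vanish within $\{4,5,6\}$.

For the split $5\,|\,6$, the first three words of (b) give all six cyclic orders $1,3,2,i,l,j$ with $\{i,l,j\}=\{4,5,6\}$. So $\Gamma_{2i}+\Gamma_{1j}$ is constant over distinct $i,j\in\{4,5,6\}$. We can thus choose $g_1,g_2$ so that $\Gamma_{1j}=\Gamma_{2j}=0$ for $j=4,5,6$. Choose $g_3$ so that $\Gamma_{13}+\Gamma_{23}=0$. Now $\Gamma$ sums to zero on each of the tours (a)–(c).

For the split $1\,|\,\bar32$, the first and fourth words give $\Gamma_{23}+\Gamma_{3j}=0$ for $j=4,5,6$. For the split $1\bar3\,|\,2$, the first word gives $\Gamma_{13}+\Gamma_{34}=0$. Hence $\Gamma_{3j}=0$ for every $j$. The first word of (c) then gives $\Gamma_{12}=0$.

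Comparing the second word of (d) with (a), and using (9), we also obtain $c'(a_5,b_6)=d'(a_5,b_6)-2\theta$.

*The gaps.* Consider any gap of $T_4$, or the gap $(-N,0)$ of $T_1$ or $T_5$. Call it $(s,s+N)$, and call its tooth $T_i$. Take a tour (a) in which $a_i$ is linked to height $2N$. Move the part of $T_i$ below the gap into the link joining the other two nodes of height $-N$. Only ordinary pairs are involved. The $c'$-length changes by

$$2g_i-2\,(h'(s+N)-h'(s)),$$

while the $c$-length changes by $2N-2N=0$. Hence $g_i=h'(s+N)-h'(s)$.

The symmetric move at the top gives the same equation for the gap $(N,2N)$ of $T_2$ and of $T_6$. Moving $a_3$ into the link $a_2a_5$ of the tour $1\,3\,\bar2\,5\,6\,\bar4$ gives it for the gap of $T_3$.

The three equations for $T_4$, together with (9), show that $h'=\theta h$. All the $g_i$ then equal $\theta N$. So $c'=\theta c$ inside the teeth and on all usable links. By (8), $c'=\theta c$ everywhere. □

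## 4 Comparing Lifting Procedures

Inequality (4) is lifted from a valid inequality on 18 nodes. We now show that no small facet can take the place of that inequality.

**Theorem 4** *Let $N\ge5$. Suppose that the tripled form of (4) is equivalent to a triangular lifting of an inequality on a node set $U$. If that inequality is a graphical facet or defines a facet of the TSP polytope, then $|U|\ge N+16$.*

**Proof:** After scaling, the lifting has the form (2), so $U$ is a backbone of the tripled form of (4). The inequality on $U$ is tight for some cycle, so its right hand side is $26N+2\pi(U)$.

First, $U$ contains a copy of every node of $B$. Indeed, each node of $B$ is a strict local extremum of height on a tight Hamilton cycle of $V_N$ with no discounted link. For the ends of the teeth, use the diagonals in (a)–(c). For $(1,0)$, $(4,0)$ and $(5,0)$, use the tours obtained by moving $a_i$ in the last part of the proof of Theorem 3. For $(2,N)$, $(4,N)$ and $(6,N)$, use the symmetric tours. Skipping such an extremum reduces the $d$-length below $26N$. Since $c\le d$, a backbone cannot omit that node.

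Suppose $|U|<N+16$. Then some height $j\in\{2,\dots,N-1\}$ does not occur in $U$. Map $U$ into $V_{N+1}$ and into $V_{N-1}$ as follows. Keep the teeth and the heights $0,\dots,j-1$. Shift the heights $j+1,\dots,N$ by $\pm1$. Replace $-N$ and $2N$ by $-(N\pm1)$ and $2(N\pm1)$. Let $c^+$ and $c^-$ be the resulting metrics on $U$.

Both maps preserve the order of heights and the ends of teeth, so they preserve the set of discounted links. Hence $c=(c^++c^-)/2$ on $U$. By Theorem 2, both inequalities $c^\pm x\ge26(N\pm1)$ hold for all tours on $U$. After adding the terms $\pi_u+\pi_v$, their average is the given facet. So $c^+$ must be a multiple of $c$ plus a combination of degree constraints.

Degree constraints do not affect the two expressions

$$c(a_2,b_5)+c(a_3,a_6)-c(a_2,a_3)-c(b_5,a_6),$$
$$c(a_1,b_4)+c(a_4,b_6)-c(a_1,a_4)-c(b_4,b_6).$$

Their values are $2$ and $6N$ for $c$, but $2$ and $6(N+1)$ for $c^+$. This is a contradiction. □

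Let $n=9N+42$. Consider the system formed by the degree constraints, $x\ge0$, and all triangular liftings of facets on at most $n/9$ nodes. It includes all local cuts of that order. Finitely many of its inequalities suffice to describe it, since only extreme liftings matter when $x\ge0$. A finite valid system implies a facet-defining inequality only if it contains an equivalent one. So by Theorem 4, some point satisfies this entire system and violates an inequality of $C(18)$.

We now turn to simultaneous and sequential lifting. Let $V_N^+$ consist of $V_N$ and the four nodes

$$u_5=(5,\tfrac12),\qquad u_1=(1,\tfrac12),\qquad u_2=(2,\tfrac32),\qquad u_6=(6,\tfrac32).$$

Extend $c$ to $V_N^+$ by the same definitions. Any one of these nodes could slide along its tooth, but the four together cannot.

**Theorem 5** *For $N\ge4$, the inequality $cx\ge26N$ on $V_N^+$ is a graphical facet. It is a simultaneous triangular lifting of (4), but not a sequential lifting of (4). The same relation holds between the two tripled inequalities, both of which define facets of TSP polytopes.*

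**Proof:** By the proof of Theorem 2, $c$ is a metric on $V_N^+$, so we have a triangular lifting. Let $c'$ be constant on its tight tours of maximum degree at most 6. The plain tours remain tight. So (8) holds, and $c'$ is again additive along each tooth.

Every tour used in the proof of Theorem 3 contains the four unit edges that the new nodes subdivide. It therefore extends to $V_N^+$ with the same $c$-length and $c'$-length. After subtracting a multiple of $c$, we may assume that $c'=0$ on $V_N$.

Put $\xi_i=c'(a_i,u_i)$, so that $c'(b_i,u_i)=-\xi_i$. For each of the links $u_5u_1$, $u_1u_2$ and $u_2u_6$, both diagonals attain the maximum in (3). By (8), this gives

$$\xi_5=\xi_1=\xi_2=\xi_6.$$

For $u_5u_6$, the last two terms of (5) attain the maximum. This gives $\xi_5+\xi_6=0$. Hence every $\xi_i$ vanishes, and (8) gives $c'=0$. Theorem 1 now applies.

For a fixed node $v\in V_N$, the distance to $v$ is a piecewise linear function of height along any tooth. Its breakpoints are integers, since the constant terms in (5) all have the same parity. So the vector of distances from $u_i$ to $V_N$ is the average of the distance vectors of its two neighbors in $T_i$. These are distinct points of (1). Thus no $u_i$ can be added first in a sequential lifting. The same argument applies after tripling. □

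For $N=4$, the two graphical facets have 26 and 30 nodes.

## 5 Bounding Lifted Facets

The nodes of (4) lie along six teeth, however large $N$ is. We show that every facet with a small backbone has a similar structure. By Section 2, it is enough to consider graphical facets.

Let $cx\ge\tau$ be a graphical facet on $V$ with a backbone $B$ of $k$ nodes. Call $X\subseteq V$ a *line* if

$$c(u,v)=|c(a,u)-c(a,v)|\qquad\text{for all }u,v\in X\text{ and all }a\in B.$$

A tight tour can be cut at one visit to each node of $B$. The $k$ resulting *segments* are geodesics, and the nodes of $B$ appear in the order of a shortest Hamilton cycle on $B$. Call a directed cycle on $B$ *extendable* if it arises in this way. Put $m=(k!)^k+k$.

**Theorem 6** *The set $V$ can be partitioned into at most $m$ lines, with each node of $B$ forming a line by itself.*

**Proof:** For each extendable cycle $\sigma$, fix one tight tour $Y_\sigma$ that gives rise to it. Let $a\in B$ and $u\notin B$. The edge $au$ lies in a tight Hamilton cycle. So some extendable $\sigma$ has an arc $a\to b$ for which $a,u,b$ is a geodesic. Let $p\to q$ be an arc of $\sigma$ whose segment in $Y_\sigma$ contains $u$. Give $u$ the *$a$-label* $(\sigma,p)$. There are at most $k!$ such labels.

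Suppose $p\ne a$. Reversing the part of $\sigma$ from $b$ to $p$ cannot shorten it. Hence

$$c(a,p)+c(b,q)\ge c(a,b)+c(p,q)=[c(a,u)+c(u,p)]+[c(b,u)+c(u,q)].$$

By the triangle inequality, equality holds throughout, and $c(a,u)=c(a,p)-c(p,u)$.

Two nodes $u,v$ with the same $a$-label lie on one geodesic starting at $p$. Whether or not $p=a$, we get

$$c(u,v)=|c(p,u)-c(p,v)|=|c(a,u)-c(a,v)|.$$

So nodes that have the same $a$-label for every $a\in B$ form a line. □

Fix this partition and a node $a_0\in B$, and put $s(u)=c(a_0,u)$. On a line $X$, both $s$ and $c(a,\cdot)$ preserve distances. So there are signs $\epsilon_{aX}=\pm1$ and *offsets* $\kappa_{aX}$ with

$$c(a,u)=\epsilon_{aX}\,s(u)+\kappa_{aX}\qquad(u\in X).\tag{10}$$

We take $\epsilon_{a_0X}=1$ and $\kappa_{a_0X}=0$. Every edge $uv$ lies on a segment of a tight tour, so $c(u,v)=|c(a,u)-c(a,v)|$ for some $a\in B$. If $u\in X$ and $v\in X'$, this reads

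$$c(u,v)=\pm s(u)\pm s(v)\pm(\kappa_{aX}-\kappa_{aX'}).\tag{11}$$

**Theorem 7** *Suppose $c$ is integral on $B$, and the graphical facet $cx\ge\tau$ is a sequential lifting of its restriction to $B$. Then $4^mc$ is integral, and there are at most $4^m\tau$ nodes once copies are identified. In particular, a rational inequality has only finitely many facet-defining sequential liftings, up to isomorphism and 0 node-lifting.*

**Proof:** Add the nodes in the order of the lifting, and put $\Lambda_j=4^{-j}\mathbf Z$. We claim that when the nodes present meet $j$ lines, their values $s(u)$ lie in $\Lambda_j$ and the offsets of these lines lie in $2\Lambda_j$. By (11), all distances between these nodes then lie in $\Lambda_j$. The claim holds for $B$, with $j=k$.

Suppose the next node $u$ is the first on its line. By the description of the extreme points of (1), its distances to the earlier nodes lie in $\frac12\Lambda_j=2\Lambda_{j+1}$. So do $s(u)$ and, by (10), the offsets of the new line.

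Suppose instead that the line of $u$ has been met before. If $u$ is a copy of an earlier node, there is nothing to prove. Otherwise its equality graph contains an odd cycle. Fix an expression (11) for each distance from $u$. Two consecutive nodes $v,w$ of the odd cycle have the same sign in front of $s(u)$. Substitute (11) into

$$c(u,v)+c(u,w)-c(v,w)=0.$$

The coefficient of $s(u)$ is $\pm2$, the coefficients of $s(v)$ and $s(w)$ are even, and the remaining terms lie in $2\Lambda_j$. Hence $s(u)\in\Lambda_j$, which proves the claim.

Thus $4^mc$ is integral. A tight Hamilton cycle has length $\tau$, so it has at most $4^m\tau$ edges of positive length. This bounds the number of nodes once copies are identified. Every coefficient is at most $\tau$, so only finitely many inequalities remain. □

The linear dependence on $\tau$ cannot be improved for $k=18$, because (4) is itself a sequential lifting of its restriction to $B$. To see this, add its other nodes in the order

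$$(2,1),\ (1,1),\ (2,2),\ (6,2),\ (1,2),\ (2,3),\ (6,3),\ (1,3),\ \dots$$

In the equality graph of a new node of $T_i$, the ends $a_i,b_i$ are adjacent. By (3), every other earlier node is adjacent to one of them. Some earlier node is adjacent to both: take $(1,s-1)$ for $(2,s)$, take $(2,s)$ for $(6,s)$, and take $(6,s)$ for $(1,s)$. So the graph is connected and contains a triangle.

For arbitrary triangular liftings, Theorem 6 bounds the coefficients in terms of the number of nodes.

**Theorem 8** *Fix $k$, and let $q=km+k+1$. Every graphical facet in $C(k)$ on $n$ nodes can be scaled to have integer coefficients of size $O(n^q)$.*

**Proof:** Introduce unknowns $s'(u)$, $\kappa'_{aX}$ and $\tau'$. For $u\in X$, write $f_a(u)=\epsilon_{aX}s'(u)+\kappa'_{aX}$. Impose the following homogeneous equations.

(i) $\kappa'_{a_0X}=0$ for every line $X$, and $f_a(a)=0$ for every $a\in B$.

(ii) For each edge, all the quantities $f_a(v)-f_a(u)$ are equal, where $a\in B$ and the ordering $(u,v)$ of its ends satisfy $c(a,v)-c(a,u)=c(u,v)$.

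(iii) For each extendable $\sigma$, the sum of $f_a(b)$ over its arcs $a\to b$ equals $\tau'$.

The actual values $s,\kappa,\tau$ form a solution. Given any solution, let $c'(u,v)$ be the common value in (ii). Along a segment from $a$ to $b$ of a tight tour, these values telescope to $f_a(b)$. So every tight tour has $c'$-length $\tau'$, and $(c',\tau')$ is a multiple of $(c,\tau)$. Since $f_a(u)=c'(a,u)$, the solution space has dimension one.

Call the unknowns $s'(u)$ with $u\notin B$ *local*, and the others *global*. There are at most $q$ global unknowns. Each equation has bounded integer coefficients and contains at most two local unknowns, each with coefficient $\pm2$.

Join two local unknowns if they occur in a common equation, and choose a rooted spanning tree in each component. Along the tree, each local unknown becomes plus or minus the root, plus a linear form in the global unknowns with half-integer coefficients of size $O(n)$.

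After this substitution, each equation contains at most one root, with coefficient $\pm2$ or $\pm4$. Every root occurs in some equation, since otherwise there would be a nonzero solution with $\tau'=0$. Eliminating the roots expresses all local unknowns as forms in the global ones, with coefficients in $\frac14\mathbf Z$ of size $O(n)$.

After multiplication by 4, the remaining system has at most $q$ unknowns and integer coefficients of size $O(n)$. By Cramer's rule, it has a nonzero integer solution of size $O(n^{q-1})$. Substituting back and multiplying by 4 proves the theorem. □

## 6 Conclusion

Of Carr's two separation algorithms, the one that lets the backbone inequality vary is strictly stronger. Already for $k=18$, it reaches facets that no finite list of facets yields by triangular lifting. It can do so because the inequality on the backbone need not define a facet. Simultaneous lifting is also strictly stronger than sequential lifting, even when both the starting inequality and the result are facets.

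One finiteness question remains open. Theorem 7 shows that a single inequality gives finitely many facets by sequential lifting, while our infinite family uses a different backbone inequality for each $N$. We do not know whether a single inequality can give infinitely many facets by simultaneous lifting. By Theorem 6, the nodes of such facets would again lie on boundedly many lines.

We have not tried to minimize the number 18. Nor have we determined whether (4) defines a facet of the TSP polytope before its nodes are tripled.
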